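\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\En}{\mathcal E}
\newcommand{\ep}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Occam penalty and memorized information
without the renormalizable condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Bayes estimation, the free energy exceeds the ground state energy of the random Hamiltonian by an Occam penalty. Under the renormalizable condition this penalty grows like $\lambda\log n$, where $\lambda$ is the log canonical threshold. We ask what replaces $\lambda$ when the condition fails. For compact analytic models and arbitrary true distributions with a moment condition, we prove that the penalty is $\Lambda\log n-(M-1)\log\log n+O_p(1)$, where $\Lambda$ is a random rational number. It obeys a conservation law: the penalty plus the information that a posterior draw holds about the sample equals the code length of that draw. This information can be computed from one sample as a log determinant. When the optimal density is unique, it is bounded in probability exactly in the renormalizable case. When the score covariance is nondegenerate, the conserved quantity is $(d/2)\log n$, and at least half of the BIC penalty survives, however degenerate the Hessian of the loss may be.
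\end{abstract}

\section{Introduction}

A Bayes posterior is the Boltzmann distribution of a random Hamiltonian. Its free energy is the sum of a ground state energy, given by the maximum likelihood, and a penalty for the small prior volume of the low energy states. For a regular model with $d$ parameters the penalty is $(d/2)\log n$ \cite{Schwarz}. For a singular model it is $\lambda\log n-(m-1)\log\log n$, where $\lambda$ is the log canonical threshold and $m$ its multiplicity \cite{W09,DP}. This formula is the basis of model selection in singular learning theory.

The formula needs the variance of the Hamiltonian to be dominated by its mean. Watanabe \cite{W10} isolated this renormalizable condition, later called relatively finite variance \cite{W18}, and gave an example in which it fails and the learning curve has order $n^{-2/3}$. Nagayasu and Watanabe \cite{NW} treated finitely many optimal densities, each satisfying the condition locally. There the penalty is that of the density selected by the sample. To our knowledge the penalty has not been determined in general. It is not given by $\lambda$: in the example of \cite{W10}, $\lambda=1/4$, whereas the penalty is $(1/3)\log n$. Where does $1/3$ come from, and what has happened to the rest of Schwarz's $1/2$?

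In this paper we show that the missing $(1/6)\log n$ is the information which one posterior draw has memorized about the sample, and that this is an instance of a general law. We expand the penalty and the information up to $O_p(1)$ and identify their sum. The true distribution may be unrealizable, the model may be nonidentifiable, and the optimal densities may form a continuum. The proof rests on the fact that a subanalytic family of convex functions is uniformly self-concordant near a generic point. We apply this fact to the ground state energy as a function of the noise.

\section{Bayes Learning Theory}

Let $X,X_1,\dots,X_n$ be independent with density $q$. Let $p(x|w)$, $w\in W\subset\RR^d$, be a model and $\varphi$ a prior density. We write $\varphi(B)=\int_B\varphi\,dw$. Fix a minimizer $w_0$ of $L(w)=-\EE\log p(X|w)$, and put
\[
f(x,w)=\log\frac{p(x|w_0)}{p(x|w)},\qquad K(w)=\EE f(X,w)\ge0,\qquad H_n(w)=\frac1n\sum_{i=1}^nf(X_i,w).
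\]
Also put $V(w,w')=\mathrm{Var}[f(X,w)-f(X,w')]$. The word subanalytic always means globally subanalytic. We make two assumptions throughout.
\begin{itemize}
\item[(A1)] $W$ is compact, subanalytic, and the closure of its interior. The prior $\varphi$ is subanalytic and positive almost everywhere on $W$.
\item[(A2)] There is an open set $U\subset\CC^d$ containing $W$ such that $f(X,\cdot)$ almost surely extends holomorphically to $U$, and $\EE\sup_U|f(X,\cdot)|^6<\infty$.
\end{itemize}
Fix an inverse temperature $\beta>0$. The posterior density with respect to the prior, and its average over samples, are
\[
\pi_n(w)=\frac{e^{-\beta nH_n(w)}}{\int e^{-\beta nH_n}\varphi\,dw},\qquad \bar\pi_n(w)=\EE\,\pi_n(w).
\]
Let $w_n$ be one draw from the posterior. We study four random variables.

\vskip2mm\noindent{\bf Definition.} The {\it Occam penalty} is
\[
\Omega_n=-\log\int\exp\bigl(-\beta n(H_n(w)-\min_W H_n)\bigr)\varphi(w)\,dw .
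\]
The {\it memorized information} is $\iota_n=\log(\pi_n(w_n)/\bar\pi_n(w_n))$. Its mean is the mutual information $I(X^n;w_n)$ between the sample and the draw.

\vskip2mm\noindent{\bf Definition.} The {\it cell} of $w$ is the set on which the Hamiltonian stays within mean square distance one of its value at $w$,
\[
B_n(w)=\{w'\in W:\ n^2(K(w')-K(w))^2+nV(w,w')\le1\}.
\]
The {\it code length} of the draw is $\kappa_n=-\log\varphi(B_n(w_n))$.

\vskip2mm\noindent{\bf Definition.} $C_n$ is the $n\times n$ posterior covariance matrix of $(\log p(X_i|w))_{i\le n}$.

\vskip2mm
The trace of $C_n$ is the functional variance of \cite{W10}, and the matrix itself is the W-kernel of Iba \cite{Iba}. Information asymptotics for regular Bayes models go back to Clarke and Barron \cite{CB}. The quantity $I(X^n;w_n)$ is used to bound generalization errors in \cite{XR}. For Gibbs posteriors, Aminian et al.\ \cite{Am} showed that its symmetrized version is proportional to the generalization gap, and they computed it for a Gaussian mean. Our main result is the following.

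\begin{theorem}\label{main}
There are a Gaussian random function $\xi$, random variables $\Lambda,M,\Delta$ determined by $\xi$, and for each $n$ a coupling of the sample with $\xi$, such that
\begin{align}
\Omega_n&=\Lambda\log n-(M-1)\log\log n+O_p(1),\label{e1}\\
\iota_n&=\Delta\log n+O_p(1),\label{e2}\\
\tfrac12\log\det(\Id+C_n)&=\Delta\log n+O_p(1),\label{e3}\\
\kappa_n&=(\Lambda+\Delta)\log n-(M-1)\log\log n+O_p(1).\label{e4}
\end{align}
Here $\Lambda$ and $\Delta$ are rational, $M$ is a positive integer, none of them depends on $\beta$, and $0\le\Delta\le\min(\Lambda,d/4)$. In particular, the {\em conservation law}
\begin{equation}\label{law}
\Omega_n+\iota_n=\kappa_n+O_p(1)
\end{equation}
holds. Moreover, $\EE\Omega_n/\log n\to\EE\Lambda$ and $I(X^n;w_n)/\log n\to\EE\Delta$.
\end{theorem}

Sections 3--5 contain the proof. Sections 6 and 7 give its consequences for renormalizable and nonrenormalizable problems.

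\section{Analytic Structure of the Random Hamiltonian}

Put $Y_i=K-f(X_i,\cdot)$ and $\xi_n=n^{-1/2}\sum_iY_i$, so that $nH_n=nK-\sqrt n\,\xi_n$. Choose an open set $U'\supset W$ with compact closure in $U$. We regard $Y_1$ as a random element of the real Hilbert space $L^2(U';\CC)$, with norm $\|\cdot\|$. Let $\HH$ be the smallest closed subspace containing $Y_1$ almost surely. Its elements are holomorphic on $U'$, real on $W$, and zero at $w_0$. On compact subsets of $U'$, an element $\delta$ and its derivatives are bounded by multiples of $\|\delta\|$.

The centered Gaussian element with the covariance of $Y_1$ has an expansion
\[
\xi=\sum_jg_je_j .
\]
Here the $g_j$ are independent standard normal variables, and the $e_j$ are orthogonal and span a dense subspace of $\HH$. The sum may be finite. We have $V(w,w')=\sum_j(e_j(w)-e_j(w'))^2$.

\begin{lemma}\label{div}
Let $\delta\mapsto R_\delta$ be a bounded linear map from $\HH$ to the bounded holomorphic functions on a neighborhood of a compact set $\mathcal K\subset\CC^a$. There are $r$ and $C$ such that $|R_\delta|\le C\|\delta\|\max_{j\le r}|R_{e_j}|$ on $\mathcal K$ for all $\delta\in\HH$.
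\end{lemma}

\begin{proof}
At a point of $\mathcal K$, the ideal generated by the germs of all $R_{e_j}$ is generated by finitely many of them. We use Cartan's theorem on division with bounds \cite[Ch.~II, \S D]{GR}. It says that, on a suitable small polydisc, every bounded holomorphic function whose germ lies in the ideal is a combination of the generators, with coefficients bounded by a constant times its supremum. This proves the inequality on the polydisc for finite combinations of the $e_j$, and hence for all $\delta$ by density. Finitely many such polydiscs cover $\mathcal K$.
\end{proof}

Apply Lemma \ref{div} to $\delta(w)-\delta(w')$ on $W\times W$. We obtain an integer $r$, fixed from now on, such that $\eta=(e_1,\dots,e_r)$ satisfies
\begin{equation}\label{lip}
\begin{gathered}
|\delta(w)-\delta(w')|\le C\|\delta\|\,|\eta(w)-\eta(w')|,\\
|\eta(w)-\eta(w')|^2\le V(w,w')\le C|\eta(w)-\eta(w')|^2 .
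\end{gathered}
\end{equation}
The last inequality follows by taking $\delta=Y_1$ and averaging.

\begin{lemma}\label{coup}
For each $n$ the sample can be coupled with $\xi$ so that $\|\xi_n-\xi\|=o_p(n^{-1/4})$.
\end{lemma}

\begin{proof}
Let $Y^*=\sup_U|Y_1|$. Partition $U'$ into finitely many parts, each contained in a polydisc whose double lies in $U$. Let $P$ be the orthogonal projection onto the functions that are polynomials of degree at most $C\log n$ on each part. Its rank is $O((\log n)^d)$. For large $C$, Taylor's theorem gives $\|Y_1-PY_1\|=O(Y^*/n)$. Let $Y'$ be the centered version of $PY_1\,1\{Y^*\le n^{1/6}\}$. By (A2), $\EE\|Y_1-Y'\|^2=O(n^{-2/3})$. Thus replacing $Y_1$ by $Y'$ moves both the normalized sum and its Gaussian limit by $O(n^{-1/3})$ in the quadratic Wasserstein distance.

For independent, identically distributed centered vectors in dimension $N$ with norm at most $b$, the normalized sum is within distance $5b\sqrt N(1+\log n)/\sqrt n$ of its Gaussian limit \cite[Theorem 1.1]{Zhai}. Here $b=O(n^{1/6})$, so the total distance is $O(n^{-1/3}(\log n)^{1+d/2})$. Finally, draw the sample from its conditional law given $\xi_n$.
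\end{proof}

A function is {\it constructible} if it is a finite sum of products of subanalytic functions and logarithms of positive subanalytic functions. The prior mass of a subanalytic family of sets is a constructible function of the parameters \cite{CLR}, \cite[Theorem 1.3]{CM}.

\begin{lemma}\label{prep}
Let $F(y,\ep)$ be defined for $y\in\RR^a$ and $0<\ep<1$. In {\rm(a)} and {\rm(b)}, $y_0$ is any point outside a closed null set, and $\rho$ is rational.
\begin{itemize}
\item[\rm(a)] If $F$ is subanalytic, then near $(y_0,0)$ either $F=0$, or $F=\ep^\rho G(y,\ep^{1/p})$ with $p$ a positive integer and $G$ analytic and nonzero at $(y_0,0)$. In particular $|\nabla_yF|\le C|F|$ there.
\item[\rm(b)] If $F$ is constructible, then either $F=0$ near $(y_0,0)$, or, for some integer $j\ge0$, the ratio $F/(\ep^\rho|\log\ep|^j)$ has a finite nonzero limit as $(y,\ep)\to(y_0,0)$.
\item[\rm(c)] Let $v(s,\ep)\in(0,1]$ be constructible for $s\ge1$. There are $s_1$, $C$ and a function $N(\ep)=\ep^\rho|\log\ep|^j$ such that $v(s_1,\ep)/N(\ep)$ has a positive limit, and $v(s,\ep)\le Cs^CN(\ep)$ for all $s\ge s_1$ and $\ep<1/2$.
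\end{itemize}
\end{lemma}

\begin{proof}
We use the preparation theorem \cite{LR}, in the form of \cite[Theorem 2.4, Lemma 2.6]{CM}, on the cylinders adjacent to $\ep=0$. It gives a finite subanalytic partition of the $y$-space with the following property. On each piece, for $0<\ep<b(y)$, each of finitely many given subanalytic functions equals
\[
A(y)\,\ep^\rho\,G\bigl(\psi(y),B(y)\ep^{1/p}\bigr).
\]
Here $b>0$, $A$, $B$ and $\psi$ are analytic and subanalytic, the argument of $G$ is bounded, and $G$ is analytic and nonvanishing on the closure of the range of that argument. This gives (a).

On a connected open piece, a constructible function therefore has a convergent expansion $\sum a_{lj}(y)\ep^{l/p}|\log\ep|^j$. The index $j$ takes finitely many values, $l$ is bounded below, and the coefficients are analytic. Take the dominant term whose coefficient is not identically zero, and discard the zeros of that coefficient. This gives (b).

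For (c), use the unbounded piece $s>s_0$, take $N$ from the dominant term, and choose $s_1$ where its coefficient is nonzero. Subanalytic functions of $s$ grow at most polynomially. Hence Taylor's formula in the last argument of $G$ and of $\log|G|$ bounds the coefficients and the remainder by powers of $s$. This proves the bound for $\ep<b(s)$. For $\ep\ge b(s)\ge cs^{-C}$ it follows from $v\le1$.
\end{proof}

\section{Generating Function of the Ground State}

In this section we replace $\xi_n$ by $\xi$ and treat $\ep=n^{-1/2}$ as a continuous variable tending to zero. Put
\[
h=\max_{w\in W}\Bigl(\frac{\xi(w)}{\ep}-\frac{K(w)}{\ep^2}\Bigr),\qquad
\En(w)=h-\frac{\xi(w)}{\ep}+\frac{K(w)}{\ep^2}\ge0 .
\]
Thus $\En$ is the energy above the ground state. Let $\hat w$ be the lexicographically first maximizer. For $\delta\in\HH$, write
\[
\delta^\circ(w)=(\delta(w)-\delta(\hat w))/\ep .
\]
For a finite index set $J$ and $t\in\RR^J$, let $h(t)$, $\hat w_t$, $\En_t$ be the same objects for $\xi+\sum_{j\in J}t_je_j$. For fixed $\xi$ they are subanalytic in $(t,\ep)$, and $h(t)$ is convex in $t$. Where $h$ is differentiable, $\partial_jh(t)=e_j(\hat w_t)/\ep$. Consequently
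\begin{equation}\label{breg}
\En_t(w)=\En(w)-\sum_{j\in J}t_je_j^\circ(w)+h(t)-h(0)-t\cdot\nabla h(0).
\end{equation}

We shall apply Lemma \ref{prep}(a),(b) at $t=0$ to countably many functions of $(\xi+\sum t_je_j,\ep)$. This is legitimate for almost every $\xi$: condition on $(g_j)_{j\notin J}$ and use Fubini's theorem. The sets involved are coanalytic, and hence measurable. Indeed, the coefficients and limits in the lemma are Borel functions of $\xi$, and the remaining conditions quantify universally over $(t,\ep)$. In particular $h(t)$ and $\hat w_t$ are analytic near $t=0$, and we put $h_{ij}=\partial_i\partial_jh(0)$. From now on, constants may depend on $\xi$ and $\beta$ but not on $\ep$, $w$ or $\delta$, and estimates hold for small $\ep$.

\begin{proposition}\label{struct}
For almost every $\xi$ there is a set $J\subset\{1,\dots,r\}$, of size $k\le d$, such that $\Sigma=(h_{ij})_{i,j\in J}$ is positive definite and the following hold. Let $\Sigma=TT^\top$ be the Cholesky decomposition, and put $x(w)=(e_j^\circ(w))_{j\in J}$ and $z(w)=T^{-1}x(w)$.
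\begin{itemize}
\item[\rm(i)] $\Sigma^{-1}\to0$, $\|\Sigma\|\le C/\ep$, and $\det T\asymp n^\Delta$ for a rational $\Delta\in[0,d/4]$. We have $\Delta=0$ if and only if $k=0$.
\item[\rm(ii)] $|z|\le C(1+\En)$ on $W$. The Hessian of $a\mapsto h(T^{-\top}a)$ tends to $\Id$, locally uniformly on $\RR^k$.
\item[\rm(iii)] There are linear maps $\ell=\ell_\ep:\HH\to\RR^J$ of norm at most $C$, sending the $e_j$ with $j\in J$ to the standard basis, such that
\[
|\delta^\circ(w)-\ell(\delta)\cdot x(w)|\le C\|\delta\|(1+\En(w))\qquad(\delta\in\HH,\ w\in W).
\]
\end{itemize}
\end{proposition}

\begin{proof}
{\it Step 1: self-concordance.} Let the index set be an arbitrary finite set, and put $u(t)=h(t)+|t|^2/2$. Write $\nabla^2u=\sum_i\mu_ia_ia_i^\top$, using a fixed semialgebraic choice of orthonormal eigenvectors. Then $\mu_i\ge1$. By Lemma \ref{prep}(a), $|\nabla\mu_i|\le C\mu_i$ and $|\nabla a_i|\le C$ on a ball $|t|\le c$ that does not depend on $\ep$. Differentiating the decomposition gives
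\[
|D^3u[a_i,a_j,a_l]|\le C\max(\mu_i,\mu_j).
\]
Since $D^3u$ is symmetric, the maximum may be replaced by the median of $\mu_i,\mu_j,\mu_l$. The median is at most the geometric mean of the two largest of these numbers. Writing $|v|_t^2=D^2u(t)[v,v]$, we obtain
\begin{equation}\label{sc}
|D^3u[v,v,v]|\le C|v|\,|v|_t^2,\qquad |D^3u[v',v,v]|\le C\mu_{\min}^{-1/2}|v'|_t\,|v|_t^2 .
\end{equation}
These are the self-concordance inequalities of \cite{Bach} and \cite{NN}, respectively.

Integrating the first one along a segment gives $h(t)-h(0)-t\cdot\nabla h(0)\le C|t|_0^2$ for $|t|\le c$. Now use $\En_t\ge0$ in (\ref{breg}) with $t=\pm cv/|v|_0$. It follows that
\begin{equation}\label{dual}
\Bigl|\sum_jv_je_j^\circ(w)\Bigr|\le C|v|_0\,(1+\En(w))
\end{equation}
for all $v$ supported on the index set. The constant may depend on that set.

{\it Step 2: choice of $J$.} Since $\hat w_t$ is bounded, it is analytic in $(t,\ep^{1/p})$ near $(0,0)$. We have $h_{ij}=\nabla e_i(\hat w)\cdot\partial_j\hat w/\ep$, so the matrix $(h_{ij})_{i,j\le r}$ has rank at most $d$ and norm at most $C/\ep$. Each of its principal minors is zero or comparable to a rational power of $\ep$. The empty minor is $1$. Among the sets whose minor has the largest order, let $J$ be the first one of smallest size. The diagonal entries of $\Sigma^{-1}$ are ratios of principal minors, and they tend to zero by minimality. This proves (i).

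For $v\in\RR^J$ we now have $|v|_0\asymp|T^\top v|$, so (\ref{dual}) gives the first part of (ii). Let $t=T^{-\top}a$ with $a$ bounded. Then $t\to0$, and the first inequality in (\ref{sc}) shows that $|t|_{\theta t}$ is bounded for $0\le\theta\le1$. Also $\mu_{\min}\to\infty$ uniformly on the ball. By the second inequality, $\partial_\theta\log|v|^2_{\theta t}\to0$ uniformly in $v\ne0$ and $\theta$. This proves the rest of (ii).

{\it Step 3: the other coordinates.} Define
\[
\ell(\delta)=\Sigma^{-1}\,\nabla_t\bigl(\delta(\hat w_t)/\ep\bigr)\big|_{t=0},\qquad t\in\RR^J .
\]
Then $\ell(e_j)=\Sigma^{-1}(h_{ij})_{i\in J}$, which is a standard basis vector if $j\in J$. For $j\le r$, $j\notin J$, Cramer's rule and the Cauchy--Schwarz inequality for minors bound $\ell(e_j)_i^2$ by the principal minor of $(J\setminus\{i\})\cup\{j\}$ divided by $\det\Sigma$. This ratio is bounded by the choice of $J$.

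Differentiating (\ref{lip}) gives, for any finitely supported $v$,
\begin{equation}\label{dlip}
\bigl|\partial_v\,\delta(\hat w_t)/\ep\bigr|_{t=0}\le C\|\delta\|\max_{i\le r}\Bigl|\sum_jh_{ij}v_j\Bigr| .
\end{equation}
For $v\in\RR^J$ the left side is $|\ell(\delta)\cdot\Sigma v|$, and the sums on the right are $\ell(e_i)\cdot\Sigma v$. Hence $|\ell(\delta)|\le C\|\delta\|$.

For $j\notin J$, let $v^j$ be the vector equal to $1$ at $j$, to $-\ell(e_j)$ on $J$, and to zero elsewhere. It is orthogonal to $\RR^J$ for the positive semidefinite form $D^2h(0)$. Put $\sigma_j=D^2h(0)[v^j,v^j]$. If $j\le r$, then $\sigma_j$ is the principal minor of $J\cup\{j\}$ divided by $\det\Sigma$, so it is bounded. If $j>r$, then (\ref{dlip}) with $v=v^j$ and $\delta=e_j$ gives
\[
\sigma_j\le C\|e_j\|\max_{i\le r,\ i\notin J}|D^2h(0)[v^i,v^j]|\le C\|e_j\|\sqrt{\sigma_j},
\]
so $\sigma_j$ is again bounded. Thus $|v^j|_0$ is bounded. By (\ref{dual}), the inequality in (iii) holds for each $\delta=e_j$, with a constant and a range of $\ep$ that depend on $j$.

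{\it Step 4: uniformity.} Let $R_\delta=\delta^\circ-\ell(\delta)\cdot x$ and $\tau=\ep^{1/p}$. The functions $\hat w$ and $\partial_j\hat w$ are analytic at $\tau=0$, and $\Sigma^{-1}$ is meromorphic there. So for some integer $b$ and some $\tau_0>0$, the functions $\tau^bR_\delta$ are holomorphic in $(w,\tau)$ on a fixed neighborhood of $W\times[0,\tau_0]$, and bounded by $C\|\delta\|$. Lemma \ref{div} bounds $|R_\delta|$ by $C\|\delta\|$ times the maximum of finitely many $|R_{e_j}|$. Step 3 now proves (iii).
\end{proof}

We record two consequences. By (i)--(iii),
\begin{equation}\label{quarter}
|\delta^\circ(w)|\le Cn^{1/4}\|\delta\|(1+\En(w)).
\end{equation}
By (\ref{breg}) and (ii), for $t=T^{-\top}a$,
\begin{equation}\label{shift}
\En_t(w)=\En(w)-a\cdot z(w)+|a|^2/2+o(1),
\end{equation}
where the error does not depend on $w$ and is locally uniform in $a$.

Let $Z(\beta)=\int e^{-\beta\En}\varphi\,dw$ and $\pi=e^{-\beta\En}/Z(\beta)$. We call $\Pi=\pi\varphi\,dw$ the {\it Gaussian-noise posterior}.

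\begin{proposition}\label{normal}
For almost every $\xi$ there are a rational $\Lambda$ and a positive integer $M$ such that, with $N(\ep)=\ep^{2\Lambda}|\log\ep|^{M-1}$,
\[
Z(\beta)\asymp N(\ep)\quad\text{for every }\beta>0 .
\]
Under $\Pi$, the mean of $e^{\beta\En/2}$ is bounded, and $z$ converges in law and in all moments to the centered normal distribution with covariance $\Id/\beta$.
\end{proposition}

\begin{proof}
The function $v(s,\ep)=\varphi(\En\le s)$ is constructible, positive by (A1), and increasing in $s$. Since $Z(\beta)=\beta\int_0^\infty e^{-\beta s}v(s,\ep)\,ds$, Lemma \ref{prep}(c) gives $Z(\beta)\asymp N$. The mean of $e^{\beta\En/2}$ is $Z(\beta/2)/Z(\beta)$, so it is bounded. By Proposition \ref{struct}(ii), it remains only to identify the limit points of the law of $z$.

For $t\in\RR^J$, let $T_t$ and $z_t$ be defined as $T$ and $z$ were, but at the point $t$. Put $z_t=0$ where this definition fails. Let $\nu_{t,\ep}$ be the image of $\varphi\,dw/N(\ep)$ under $(z_t,\En_t)$. For a bounded rational box $Q\subset\RR^{k+1}$, the function $N(\ep)\nu_{t,\ep}(Q)$ is constructible in $(t,\ep)$, and $\nu_{0,\ep}(Q)$ is bounded. By Lemma \ref{prep}(b), $\nu_{t,\ep}(Q)-\nu_{0,\ep}(Q)\to0$ as $(t,\ep)\to(0,0)$. So if $\nu_{0,\ep}\to\nu$ vaguely along a sequence, then also $\nu_{t,\ep}\to\nu$ for $t=T^{-\top}a$, with $a$ fixed.

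By Proposition \ref{struct}(ii), $T^{-1}(\nabla h(t)-\nabla h(0))\to a$. The matrix $T^{-1}T_t$ is asymptotically orthogonal and is triangular with positive diagonal, so it tends to $\Id$. Together with (\ref{shift}), this shows that $(z_t,\En_t)$ is the image of $(z,\En)$ under an affine map converging to
\[
(z,\En)\longmapsto(z-a,\ \En-a\cdot z+|a|^2/2).
\]
Hence $\nu$ is invariant under all these maps. They translate $z$ and preserve $\En'=\En-|z|^2/2$. Therefore $\nu=dz\otimes\nu'(d\En')$ for some measure $\nu'$. By tightness, the corresponding limit of the law under $\Pi$ is proportional to $e^{-\beta\En}\nu=e^{-\beta|z|^2/2}dz\otimes e^{-\beta\En'}\nu'$.
\end{proof}

\section{General Case}

We now prove Theorem \ref{main}. Let $w_*$ be a draw from $\Pi$, and put $\bar\pi=\EE\pi$. By Proposition \ref{normal}, $\En(w_*)=O_p(1)$ and $\log\pi(w_*)=-\log N+O_p(1)$. It therefore suffices to work on the event $\En(w_*)\le s$, for an arbitrary fixed $s$. A sequence that is tight conditionally on almost every $\xi$ is $O_p(1)$, by Fatou's lemma.

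\subsection{Information}

We show that
\begin{equation}\label{info}
\log(\pi(w_*)/\bar\pi(w_*))=\Delta\log n+O_p(1).
\end{equation}
For the upper bound, fix $\xi$, let $\xi'$ be an independent copy with posterior density $\pi'$, and put $\delta=\xi'-\xi$. Suppose that
\begin{equation}\label{event}
\|\delta\|\le c,\qquad |T^\top\ell(\delta)|\le c .
\end{equation}
For small $c$, Proposition \ref{struct} gives $|\delta^\circ|\le(1+\En)/2$ on $W$. The Hamiltonian of $\xi'$ is $\En-\delta^\circ$ up to a constant, so
\[
\pi'(w)\ge e^{-\beta(1+3\En(w)/2)}/Z(\beta/2)\ge c_1e^{-\beta\En(w)/2}\pi(w).
\]
Write $\delta=\delta^\perp+\sum_{j\in J}t_je_j$, with $\delta^\perp$ orthogonal to these $e_j$. For any $c_2>0$, the event $\|\delta^\perp\|\le c_2$ has a positive probability independent of $n$, because the centered Gaussian measure has full support in $\HH$. Given $\delta^\perp$, the second condition in (\ref{event}) confines the Gaussian vector $t$ to an ellipsoid. Its center is $-\ell(\delta^\perp)$, its volume is comparable to $1/\det T$, and its diameter tends to zero. If $c_2$ is small, the first condition holds on this ellipsoid. Thus (\ref{event}) has probability at least $c_3n^{-\Delta}$, and
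\[
\bar\pi(w)\ge c_4\,n^{-\Delta}e^{-\beta\En(w)/2}\pi(w).
\]

For the lower bound, let $\En(w)\le s$. By (\ref{shift}), there is $R=R(\xi,s)$ such that $\En_t(w)>s$ whenever $|T^\top t|=R$. Since $t\mapsto\En_t(w)$ is convex,
\begin{equation}\label{vol}
\mathrm{vol}\{t\in\RR^J:\En_t(w)\le s\}\le An^{-\Delta}
\end{equation}
for some integer $A=A(\xi,s)$, for all $n\ge A$ and all such $w$.

Fix values of $J$, $\Delta$ and $A$, and let $G$ be the coanalytic set of $\xi$ that have this $J$ and $\Delta$ and satisfy this statement with this $A$. Finitely many such sets carry probability arbitrarily close to one. Fix $w$ and condition on $(g_j)_{j\notin J}$. The values of $(g_j)_{j\in J}$ for which $\xi\in G$ and $\En(w)\le s$ lie in a translate of one set of the form (\ref{vol}). Hence $\PP(\xi\in G,\ \En(w)\le s)\le An^{-\Delta}$ for $n\ge A$. For $\theta>0$ it follows that
\[
\PP\bigl(\xi\in G,\ \En(w_*)\le s,\ \pi(w_*)\le\theta n^\Delta\bar\pi(w_*)\bigr)
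\le\theta n^\Delta\int\bar\pi\,An^{-\Delta}\varphi\,dw=\theta A .
\]
This proves (\ref{info}).

Also $\PP(\bar\pi(w_*)\le\theta)\le\theta$, since $w_*$ has density $\bar\pi\varphi$. Comparing this with (\ref{info}) and $\log\pi(w_*)=-\log N+O_p(1)$ gives $\Delta\le\Lambda$ almost surely.

\subsection{Cells}

We show that
\begin{equation}\label{cell}
\log\varphi(B_n(w_*))=\log N-\Delta\log n+O_p(1).
\end{equation}
Fix $\xi$. By (\ref{lip}), $w'\in B_n(w)$ implies $|x(w')-x(w)|\le1$ and $|\En(w')-\En(w)|\le C_0$. In particular, $\Pi(B_n(w))\asymp\varphi(B_n(w))/N$ when $\En(w)\le s$.

On $\{\En\le s\}$ the vector $x$ lies in an ellipsoid $|T^{-1}x|\le C$ whose semiaxes tend to infinity. By Proposition \ref{struct}(iii), $(e_j^\circ)_{j\le r}$ is within a bounded distance of the image of $x$ under a linear map of bounded norm. So $\{\En\le s\}$ can be divided into at most $C\det T$ parts, on each of which $(e_j^\circ)_{j\le r}$ and $\En$ vary by at most a small constant $c$. By (\ref{lip}) and the identity
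\begin{equation}\label{Kid}
K(w)-K(\hat w)=\ep^2(\En(w)+\xi^\circ(w)),
\end{equation}
each part is contained in the cell of any of its points. The parts of $\Pi$-mass at most $\theta/\det T$ have total mass at most $C\theta$. This proves the lower bound in (\ref{cell}).

The upper bound is immediate if $k=0$. Otherwise define, for $y\in\RR^k$,
\[
D(y,\ep)=\frac{\det T}{N(\ep)}\;\varphi\bigl(\{w':\En(w')\le s+C_0,\ |x(w')-Ty|\le1\}\bigr).
\]
Then $\varphi(B_n(w))\le D(z(w),\ep)N/\det T$ when $\En(w)\le s$. By Fubini's theorem, $\int D(y,\ep)\,dy\le C$. Apply Lemma \ref{prep}(b) to the prior mass in this formula. Near each point $y_0$ outside a closed null set, $D$ either vanishes or is uniformly comparable to a function of $\ep$ alone. That function is bounded, because the integral of $D$ is bounded. So $D$ is bounded, for small $\ep$, on every compact set disjoint from the null set. By Proposition \ref{normal}, $z(w_*)$ lies in such a compact set with probability arbitrarily close to one. This proves (\ref{cell}).

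\subsection{Return to the Sample}

Use the coupling of Lemma \ref{coup}, and put $\delta_n=\xi_n-\xi$. By (\ref{quarter}),
\[
nH_n(w)-nH_n(\hat w)=\En(w)-\delta_n^\circ(w),\qquad \sup_W\frac{|\delta_n^\circ|}{1+\En}=o_p(1).
\]
Hence $\min nH_n=nH_n(\hat w)+o_p(1)$. With Proposition \ref{normal} we obtain $\Omega_n=-\log Z(\beta)+o_p(1)$, which proves (\ref{e1}). We also obtain
\begin{equation}\label{tv}
\sup_W\frac{|\log(\pi_n/\pi)|}{1+\En}=o_p(1),\qquad \int|\pi_n-\pi|(1+\En)^2\varphi\,dw=o_p(1).
\end{equation}
So $w_n$ and $w_*$ can be taken equal with probability tending to one. Averaging gives $\int|\bar\pi_n-\bar\pi|\varphi\,dw\to0$, and therefore $\bar\pi_n(w_*)/\bar\pi(w_*)\to1$ in probability. Now (\ref{info}) and (\ref{cell}) give (\ref{e2}) and (\ref{e4}).

To prove (\ref{e3}), let $\Phi(w)=(f(X_i,\hat w)-f(X_i,w))_{i\le n}$. Its posterior covariance is $C_n$, and its entries are $\ep Y_i^\circ(w)-(K(w)-K(\hat w))$. By Proposition \ref{struct}(iii), (\ref{quarter}) and (\ref{Kid}),
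\[
\Phi(w)=ATz(w)+R(w),\qquad |R(w)|^2\le C\Bigl(1+\frac1n\sum_i\|Y_i\|^2\Bigr)(1+\En(w))^2 ,
\]
where $A$ now denotes the $n\times k$ matrix with rows $\ep\,\ell(Y_i)^\top$. The empirical covariance operator of the $Y_i$ converges in norm, and $\ell$ is bounded. So
\[
A^\top A=\sum_j\ell(e_j)\ell(e_j)^\top+o_p(1).
\]
The sum is bounded, and it is at least $\Id$ because of the terms with $j\in J$. By (\ref{tv}), the posterior covariance of $z$ tends to $\Id/\beta$, and the posterior mean of $|R|^2$ is $O_p(1)$.

Center $\Phi$ and $ATz$, and view them as operators from $L^2$ of the posterior to $\RR^n$. Their difference has Hilbert--Schmidt norm $O_p(1)$. The second operator has $k$ nonzero singular values, all tending to infinity, and their product is $e^{O_p(1)}\det T$. By Weyl's inequality, the $k$ largest singular values of the first operator differ from these by $O_p(1)$. By the Eckart--Young theorem, the squares of the others have sum $O_p(1)$. The squared singular values of the first operator are the eigenvalues of $C_n$, so (\ref{e3}) follows.

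It remains to treat the means. Every ball of small radius $\rho$ centered in $W$ has prior mass at least $c\rho^C$. Indeed, consider the supremum of the numbers $\rho'$ such that every such ball contains a ball of radius $\rho'$ on which $\varphi\ge\rho'$. It is subanalytic in $\rho$, and positive by (A1) and compactness, so it is at least a power of $\rho$. Near $W$, the gradient of $nH_n$ is at most $Cn(1+\|\xi_n\|)$. Thus, with deterministic constants,
\[
0\le\Omega_n\le C\log n+C\log(1+\|\xi_n\|).
\]
Furthermore $\log\pi_n\le\Omega_n$, $\PP(-\log\bar\pi_n(w_n)>t)\le e^{-t}$, and $\PP(\iota_n<-t)\le e^{-t}$. Hence $\Omega_n/\log n$ and $\iota_n/\log n$ are bounded in $L^2$, and their means converge. This completes the proof of Theorem \ref{main}.\qed

\section{Renormalizable Case}

In this section we assume, as in \cite{W10}, that the optimal density is unique. That is, $f(X,w)=0$ almost surely whenever $K(w)=0$.

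\vskip2mm\noindent{\bf Definition.} The problem is {\it renormalizable} if $V(w,w_0)\le AK(w)$ on $W$ for some constant $A$.

\vskip2mm
In \cite{W10} the condition is stated with the Kullback--Leibler divergence from $p(\cdot|w_0)$ to $p(\cdot|w)$ in place of $V$, and it is used as a bound on the variance. The two forms are equivalent, for instance, when $f$ and $\log(q/p(\cdot|w_0))$ are bounded, and also in the examples of Section 7. Let $\lambda$ and $m$ be the log canonical threshold and its multiplicity, so that $\int e^{-nK}\varphi\,dw\asymp n^{-\lambda}(\log n)^{m-1}$.

\begin{theorem}\label{ren}
If the problem is renormalizable, then $(\Lambda,M,\Delta)=(\lambda,m,0)$ almost surely. If it is not, then $\PP(\Delta>0)\ge1/2$. Consequently, renormalizability is equivalent to $\iota_n=O_p(1)$, and also to $I(X^n;w_n)=o(\log n)$.
\end{theorem}

The equality $(\Lambda,M)=(\lambda,m)$ is Watanabe's formula. The theorem shows that this formula is the case of (\ref{law}) in which only a bounded amount is memorized.

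\begin{proof}
Suppose the problem is renormalizable. By (\ref{lip}), $|\delta(w)|\le C\|\delta\|\sqrt{K(w)}$. Hence $nK/2-C\le\En\le2nK+C$, which gives $(\Lambda,M)=(\lambda,m)$. It also follows that $h(t)$ is bounded for $|t|\le1$, uniformly in $\ep$. If $k\ge1$, Proposition \ref{struct}(ii) gives $h(t)+h(-t)-2h(0)\to|a|^2$ for $t=T^{-\top}a\to0$ and arbitrary $a$. This is impossible, so $\Delta=0$.

Suppose it is not renormalizable. Choose points $w^i$ with $V(w^i,w_0)/K(w^i)\to\infty$, and put $\ep_i=K(w^i)^{1/2}$, which tends to zero. At $\ep=\ep_i$ we have $h\ge\xi(w^i)/\ep_i-1$. The right side exceeds any fixed number with probability tending to $1/2$. So $h$ is unbounded as $\ep\to0$ with probability at least $1/2$.

Fix such a $\xi$, and let $\psi(\ep)=\ep^2h=\max_W(\ep\xi-K)$. This function has a convergent Puiseux expansion, and $\psi'(\ep)=\xi(\hat w)$. As $\ep\to0$, the maximizer approaches $\{K=0\}$, where $\xi$ vanishes. Thus $\psi\sim c\,\ep^b$ with $c>0$ and $1<b<2$, and $\psi''\asymp\ep^{b-2}$. Let $w'$ be the maximizer at $\ep'=\ep+\ep^{2-b/2}$. At the value $\ep$ we then have
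\[
\En(w')=\frac{\psi(\ep)-\psi(\ep')-(\ep-\ep')\psi'(\ep')}{\ep^2}\asymp1,\qquad
\xi^\circ(w')=\frac{\psi'(\ep')-\psi'(\ep)}{\ep}\asymp\ep^{b/2-1}\to\infty .
\]
If $k=0$, this contradicts Proposition \ref{struct}(iii). Hence $\Delta>0$.
\end{proof}

\section{Nonrenormalizable Case}

We return to general problems, with no uniqueness assumption. For a large class of them the conserved quantity is exactly Schwarz's penalty, although the Hessian of $L$ may be singular or even zero.

\begin{theorem}\label{half}
Suppose that every minimizer of $L$ is an interior point of $W$ at which $\varphi$ is continuous and positive and the covariance matrix of $\nabla_w\log p(X|w)$ is positive definite. Then $M=1$, $\Lambda+\Delta=d/2$, and $d/4\le\Lambda\le d/2$ almost surely. In particular,
\begin{equation}\label{bic}
\Omega_n=\frac d2\log n-\frac12\log\det(\Id+C_n)+O_p(1).
\end{equation}
\end{theorem}

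\begin{proof}
Fix $\xi$, and let $\En(w)\le s$. Then $K(w)=O(\ep)$, so $B_n(w)$ lies in an arbitrarily small neighborhood of $\{K=0\}$. Such a neighborhood is covered by finitely many balls on which $\varphi\asymp1$ and $V(w',w'')\asymp|w'-w''|^2$. Hence $\varphi(B_n(w))\le C\ep^d$.

The nonnegative function $\ep^2\En$ has bounded second derivatives and is $O(\ep^2)$ at $w$. So its gradient at $w$ is $O(\ep)$, and therefore $\nabla K(w)=O(\ep)$. It follows that $B_n(w)$ contains a ball of radius $c\ep$ about $w$. Thus $\kappa_n=(d/2)\log n+O_p(1)$, and Theorem \ref{main} gives the result.
\end{proof}

For regular misspecified models, Lv and Liu \cite{LL} obtained a correction of BIC by the log determinant of the ratio of the score covariance to the Hessian. That correction is bounded. In (\ref{bic}) the correction can be of order $\log n$, and no Hessian is inverted.

\vskip2mm\noindent{\bf Example 1.} Let $q$ be the standard normal density on $\RR^2$. For an integer $j\ge2$, let $p(\cdot|a)$ be normal with identity covariance and mean $(a,\sqrt{1-a^2+a^{2j}})$. Take the uniform prior on $[-1,1]$. The case $j=2$ is the example of \cite{W10}. Here $K=a^{2j}/2$, and $\xi(a)=\gamma a+O(a^2)$ with $\gamma$ standard normal. After the substitution $a=n^{-1/(4j-2)}b$, the Hamiltonian becomes
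\[
n^{(j-1)/(2j-1)}\bigl(b^{2j}/2-\gamma b+o(1)\bigr).
\]
For $\gamma\ne0$ the limit in parentheses has a unique nondegenerate minimum. Laplace's method and Theorem \ref{half} give
\[
\Lambda=\frac{j}{4j-2},\qquad\Delta=\frac{j-1}{4j-2},\qquad\text{whereas}\quad\lambda=\frac1{2j}.
\]
For $j=2$ these are $1/3$, $1/6$ and $1/4$. For a product of $d$ copies, $\Lambda\to d/4$ and $\lambda\to0$ as $j\to\infty$. So the bound $d/4$ is sharp.

\vskip2mm\noindent{\bf Example 2.} Take $j=2$ and restrict $a$ to $[0,1]$. If $\gamma>0$, then $(\Lambda,\Delta)=(1/3,1/6)$ as before. If $\gamma<0$, the minimum is at $a=0$ with slope $\sqrt n\,|\gamma|$, and $(\Lambda,\Delta)=(1/2,0)$. Thus $\Lambda$ can be random even when the optimal parameter is unique, and the probability $1/2$ in Theorem \ref{ren} is sharp.

\vskip2mm\noindent{\bf Example 3.} Take $j=2$ and $a=bc$, with $(b,c)$ uniform on $[-1,1]^2$. This model is not identifiable. The induced prior density of $a$ is $\frac12\log(1/|a|)$, and $h$ is as in Example 1. Hence $(\Lambda,M,\Delta)=(1/3,2,1/6)$.

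\section{Discussion}

We comment on the invariance of the exponents, on the meaning of renormalization, and on the limits of the results.

\subsection{Invariants}

The joint law of $(\Lambda,M,\Delta)$ is determined by (\ref{e1}) and (\ref{e2}), so it does not depend on the basis $(e_j)$ or on any other choice made in the proof. The exponent $\Delta$ is computed from $h$ alone. It therefore depends only on $q$ and on the set of densities in the model, and not on the prior or the parametrization. The prior enters only through $\Lambda$ and $M$.

\subsection{Renormalization}

It was suggested in \cite{W10} that a nonrenormalizable problem generally admits no rescaling of its Boltzmann distribution. Propositions \ref{struct} and \ref{normal} give a rescaling once the ground state energy is subtracted and the exponents are allowed to depend on the noise. The posterior then has $k$ asymptotically normal directions, in which it is much narrower than its movement from sample to sample. Apart from these directions, the noise varies over the posterior by a bounded amount, as it does in the renormalizable case. The regularity of tame optimization problems under generic linear perturbations is known for a single problem \cite{DIL}. What is needed here is its uniform version (\ref{sc}) along a degenerating family.

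\subsection{Random Exponents and Remainders}

By (\ref{e3}), the random exponent $\Delta$ can be consistently estimated from one sample and its posterior. The results concern a fixed true distribution, and we do not claim uniformity in $q$. The remainders are bounded in probability, while for the means we have proved only the leading order. We have also not proved that $\Lambda$ takes finitely many values.

\section{Conclusion}

We determined the Occam penalty of compact analytic models up to a bounded remainder, without the renormalizable condition. The penalty and the memorized information add up to the code length of a posterior draw, and to leading order the penalty is always at least half of that sum. When the optimal density is unique, the renormalizable problems are exactly those in which the memorized information stays bounded in probability. Computing the law of $(\Lambda,\Delta)$ for particular learning machines remains open.

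\begin{thebibliography}{99}
\bibitem{Am} G. Aminian, Y. Bu, L. Toni, M. R. D. Rodrigues and G. W. Wornell, Information-theoretic characterizations of generalization error for the Gibbs algorithm, arXiv:2210.09864.
\bibitem{Bach} F. Bach, Self-concordant analysis for logistic regression, Electron. J. Stat. 4 (2010), 384--414.
\bibitem{CB} B. S. Clarke and A. R. Barron, Information-theoretic asymptotics of Bayes methods, IEEE Trans. Inform. Theory 36 (1990), 453--471.
\bibitem{CM} R. Cluckers and D. J. Miller, Stability under integration of sums of products of real globally subanalytic functions and their logarithms, Duke Math. J. 156 (2011), 311--348. arXiv:0911.4373.
\bibitem{CLR} G. Comte, J.-M. Lion and J.-P. Rolin, Nature log-analytique du volume des sous-analytiques, Illinois J. Math. 44 (2000), 884--888.
\bibitem{DP} M. Drton and M. Plummer, A Bayesian information criterion for singular models, J. R. Stat. Soc. B 79 (2017), 323--380.
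\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, SIAM J. Optim. 26 (2016), 513--534.
\bibitem{GR} R. C. Gunning and H. Rossi, Analytic Functions of Several Complex Variables, Prentice-Hall, 1965.
\bibitem{Iba} Y. Iba, W-kernel and its principal space for frequentist evaluation of Bayesian estimators, arXiv:2311.13017.
\bibitem{LR} J.-M. Lion and J.-P. Rolin, Th\'eor\`eme de pr\'eparation pour les fonctions logarithmico-exponentielles, Ann. Inst. Fourier 47 (1997), 859--884.
\bibitem{LL} J. Lv and J. S. Liu, Model selection principles in misspecified models, J. R. Stat. Soc. B 76 (2014), 141--167.
\bibitem{NW} S. Nagayasu and S. Watanabe, Asymptotic behavior of free energy when optimal probability distribution is not unique, arXiv:2012.08338.
\bibitem{NN} Y. Nesterov and A. Nemirovskii, Interior-Point Polynomial Algorithms in Convex Programming, SIAM, 1994.
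\bibitem{Schwarz} G. Schwarz, Estimating the dimension of a model, Ann. Statist. 6 (1978), 461--464.
\bibitem{W09} S. Watanabe, Algebraic Geometry and Statistical Learning Theory, Cambridge University Press, 2009.
\bibitem{W10} S. Watanabe, Asymptotic learning curve and renormalizable condition in statistical learning theory, J. Phys.: Conf. Ser. 233 (2010), 012014. arXiv:1001.2957.
\bibitem{W18} S. Watanabe, Mathematical Theory of Bayesian Statistics, CRC Press, 2018.
\bibitem{XR} A. Xu and M. Raginsky, Information-theoretic analysis of generalization capability of learning algorithms, Advances in Neural Information Processing Systems 30 (2017).
\bibitem{Zhai} A. Zhai, A high-dimensional CLT in $W_2$ distance with near optimal convergence rate, Probab. Theory Related Fields 170 (2018), 821--845. arXiv:1602.05565.
\end{thebibliography}

\end{document}
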